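# PARTIALLY ANCHORED THREE-OPERATOR SPLITTING FOR SUMS OF CONVEX FUNCTIONS: STRONG CONVERGENCE AND RESIDUAL RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The product-space viscosity three-operator splitting algorithm applies a contraction, or anchor, to each of its $N$ blocks. This paper asks how many anchors are needed. We work in a real Hilbert space with fixed admissible step size and relaxation and with weights $\lambda_n\to0$, $\sum\lambda_n=\infty$, and we assume that the optimality inclusion is solvable. Then $N-1$ anchors give strong convergence. Under a Moreau–Rockafellar condition on the unanchored functions, one anchor gives strong convergence of the primal iterates, provided that Lions's condition $1/\lambda_{n+1}-1/\lambda_n\to0$ holds. In contrast, with $1\le m\le N-2$ anchors, every choice $\lambda_n=O(1/n)$ fails for some sum of continuous seminorms on $\ell^2$. Under the same Moreau–Rockafellar condition, $m$ constant anchors with $\lambda_n=c/(n+1)$ give residuals of order $O(1/n)$ if $c>2N/m$. For $m\le N-2$, the constant $2N/m$ cannot be lowered.

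**Keywords.** Convex minimization; Halpern iteration; Partial anchoring; Strong convergence; Three-operator splitting.

## 1. Introduction

Let $H$ be a real Hilbert space and $N\ge2$. We study the problem
$$\min_{x\in H}\ \sum_{i=1}^N\big[f_i(x)+g_i(x)\big],\tag{1.1}$$
where each $g_i$ is proper, lower semicontinuous and convex, and each $f_i$ is convex with an $L$-Lipschitz gradient, $L\ge0$. The splitting method of Davis and Yin [1], applied in $H^N$, converges weakly with residuals of order $o(n^{-1/2})$. The exponent $1/2$ is best possible for this method, already for two subspaces [2].

Both properties improve when one adds an anchor. For a nonexpansive map $T$, Halpern [3] introduced the iteration
$$z_{n+1}=\lambda_nu+(1-\lambda_n)Tz_n .$$
Lions [4] proved its strong convergence when $\lambda_n\to0$, $\sum\lambda_n=\infty$ and
$$\frac1{\lambda_{n+1}}-\frac1{\lambda_n}\to0.\tag{1.2}$$
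Condition (1.2) excludes $\lambda_n=1/(n+1)$. Wittmann [5] covered this choice, and Suzuki [6] showed that (1.2) can be dropped for averaged maps. Moudafi [7] replaced $u$ by a contraction. Sabach and Shtern [8] and Lieder [9] obtained residuals of order $O(1/n)$; see [10] for a recent account.

Guo and Wang [11, (4.4)] combined these ideas for (1.1). With constant step size and relaxation, and without inertia or gradient scaling, their algorithm is
$$\begin{aligned}
\bar y_n&=\frac1N\sum_{i=1}^Nz_{i,n},\\
x_{i,n}&=prox_{\gamma g_i}\big(2\bar y_n-z_{i,n}-\gamma\nabla f_i(\bar y_n)\big),\\
z_{i,n+1}&=\lambda_nh_i(z_{i,n})+(1-\lambda_n)z_{i,n}+\alpha(x_{i,n}-\bar y_n).
\end{aligned}\tag{1.3}$$
Each block has its own $\rho_i$-Lipschitz map $h_i:H\to H$, and they assume $\max_i\rho_i<1$.

Every block is the sum of the common primal point and a multiplier, and it is the primal point that one wants. It is therefore natural to ask whether every block needs a contraction. We allow $\rho_i\in[0,1]$ and call block $i$ *anchored* if $\rho_i<1$. A block with $h_i=I$ performs the plain Davis–Yin update.

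With an unanchored block, the viscosity map on $H^N$ is only nonexpansive, and the results above do not apply. This is the setting of hierarchical fixed point problems [12]. Moudafi's convergence result [13] assumes that the steps of the iteration are small compared with the weights, a property that we prove in Theorem 3.4. The closest work we know is that of Yamada and Yamagishi [14], who meet the same degeneracy for lifted Douglas–Rachford operators. They treat it by a finite-dimensional theorem [15], or remove it by also regularizing the auxiliary variables. Other schemes for hierarchical problems appear in [16], and Tikhonov terms in continuous primal-dual dynamics are studied in [17, 18].

Let $m\ge1$ blocks be anchored, and put $\sigma=\frac1N\sum_i(1-\rho_i)$. Under assumptions (A1)–(A3) below, we prove the following.

1. If $m\ge N-1$, then $\{z_n\}$ converges strongly (Theorem 3.2).
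2. For every $m\ge1$, condition (1.2) makes $\{\bar y_n\}$ converge strongly to a minimizer (Theorem 3.4). If $m\le N-2$, this can fail in $\ell^2$ for every choice $\lambda_n=O(1/n)$ (Theorem 4.1).
3. If $\limsup|1/\lambda_{n+1}-1/\lambda_n|<\sigma/2$, the residual is $O(\lambda_n)$ (Theorem 3.3). For $m\le N-2$, the constant $\sigma/2$ cannot be increased (Theorem 4.3).

Thus Lions's theorem survives partial anchoring, while the improvements of Wittmann and Suzuki fail once two blocks are unanchored. For example, one anchor with $\lambda_n=\log(n+2)/(n+2)$ gives both strong primal convergence and residuals $O(\log n/n)$.

The idea is that one anchor damps the primal motion, while convexity forces the multipliers to move, on average, essentially no faster than the primal point. We express this through the Davis–Yin envelope of Liu and Yin [19]. Adding a small multiple of it to the energy follows the perturbed energy method for damped waves [20].

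Section 2 collects the basic estimates. Section 3 proves the convergence results and treats inertia and perturbations. Section 4 contains the counterexamples.

## 2. Preliminaries

On $H^N$, put $F(z)=\sum f_i(z_i)$ and $G(z)=\sum g_i(z_i)$. Let $P$ be the orthogonal projection onto the diagonal. With each $z\in H^N$ we associate
$$\begin{gathered}
y=Pz=(\bar y,\dots,\bar y),\qquad w=z-y,\qquad p=\gamma\nabla F(y),\\
x=prox_{\gamma G}(y-w-p),\qquad r=Rz:=y-x,\qquad a=r-w-p\in\gamma\partial G(x).
\end{gathered}\tag{2.1}$$
Put $Bz=(z_i-h_i(z_i))_{i=1}^N$. Then (1.3) reads
$$z_{n+1}=M_nz_n,\qquad M_n=I-\alpha R-\lambda_nB .$$
Let $\mathcal A\neq\emptyset$ be the set of anchored blocks. We assume throughout:

- **(A1)** $\gamma>0$, $0<\alpha<2-\gamma L/2$, $\lambda_n>0$, $\lambda_n\to0$ and $\sum\lambda_n=\infty$.
- **(A2)** The operator $\sum_i(\nabla f_i+\partial g_i)$ has a zero.
- **(A3)** There is $\hat x\in\bigcap_{i=1}^N\operatorname{dom}g_i$ at which all $g_i$ with $i\notin\mathcal A$, with at most one exception, are continuous.

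By (2.1), (A2) says that $Z=\{z:Rz=0\}$ is nonempty. The mean of any point of $Z$ solves (1.1). If $m\ge N-1$, then (A3) follows from (A2).

For two points $z,z'$, we write $\Delta z=z'-z$, $\Delta r=r'-r$, $\Delta B=Bz'-Bz$, and so on, and we put
$$s=s(z,z')=\langle\Delta r,\Delta z\rangle,\qquad b=b(z,z')=\langle\Delta B,\Delta z\rangle .$$
The letter $C$ denotes constants that may change from line to line.

**Lemma 2.1.** [21, 22]

(i) *If $F$ is convex and $\nabla F$ is $L$-Lipschitz, then $\|\nabla F(u)-\nabla F(v)\|^2\le L\langle\nabla F(u)-\nabla F(v),u-v\rangle$.*

(ii) *If $R$ is inverse strongly monotone, its zero set is closed and convex. Moreover, $v_k\rightharpoonup v$ and $Rv_k\to0$ imply $Rv=0$.*

(iii) *Let $Z$ be closed and convex, $v\in Z$, and let $B$ be monotone and Lipschitz. If $\langle Bz-Bv,z-v\rangle/\|z-v\|\to\infty$ as $\|z\|\to\infty$ in $Z$, then there is $z^*\in Z$ such that*
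$$\langle Bz^*,z-z^*\rangle\ge0\qquad\forall z\in Z.\tag{2.2}$$

The first inequality of the next lemma is known [1, 23]. Part (ii) shows that a single block controls the primal point.

**Lemma 2.2.** *Put $\mu=1-\gamma L/4$ and $\kappa=\alpha-\alpha^2/(2\mu)>0$. Let $\varepsilon\in(0,1)$. The following hold for all $z,z'$.*

(i) $\mu\|\Delta r\|^2\le s$, $\ \|\Delta p\|^2\le Cs$, *and* $\|\Delta B\|^2\le2b$.

(ii) *We have*
$$(1-\varepsilon)\sigma\|\Delta y\|^2\le b+C_\varepsilon s,\tag{2.3}$$
$$\|\Delta y\|^2+\sum_{i\in\mathcal A}\|\Delta w_i\|^2\le C(s+b).\tag{2.4}$$

(iii) *For all $n$ beyond an index depending only on $\varepsilon,\alpha,\mu$ and the weights,*
$$\|M_nz'-M_nz\|^2\le\|\Delta z\|^2-\kappa s-2(1-\varepsilon)\lambda_nb .$$

*Proof.* (i) Put $t=\langle\Delta p,\Delta y\rangle\ge0$. Expanding $\langle\Delta a,\Delta x\rangle=\langle\Delta r-\Delta w-\Delta p,\Delta y-\Delta r\rangle$ and using $\Delta w\perp\Delta y$ gives
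$$s=\langle\Delta a,\Delta x\rangle+t+\|\Delta r\|^2-\langle\Delta p,\Delta r\rangle .$$
By Lemma 2.1(i), $\|\Delta p\|^2\le\gamma Lt$. Hence $\langle\Delta p,\Delta r\rangle$ is at most $t+\frac{\gamma L}4\|\Delta r\|^2$, and also at most $\frac{\sqrt{\gamma L}}2(t+\|\Delta r\|^2)$. Each $\partial g_i$ is monotone and $\gamma L<4$. This yields the first two claims, and also
$$0\le\langle\Delta a_i,\Delta x_i\rangle\le s\qquad\text{for every }i.$$
The third claim holds because $I-B$ is nonexpansive.

(ii) The last display gives $\|\Delta x_i\|^2+\|\Delta a_i\|^2\le\|\Delta x_i-\Delta a_i\|^2+2s$. By (2.1) and (i), the vectors $\Delta x_i$ and $-\Delta a_i$ differ from $\Delta\bar y$ and $\Delta w_i$ by at most $C\sqrt s$. Therefore
$$\big(\|\Delta\bar y\|^2+\|\Delta w_i\|^2\big)^{1/2}\le\|\Delta z_i\|+C\sqrt s .$$
Since $b\ge\sum_i(1-\rho_i)\|\Delta z_i\|^2$, Young's inequality gives
$$(1-\varepsilon)\sum_i(1-\rho_i)\big(\|\Delta\bar y\|^2+\|\Delta w_i\|^2\big)\le b+C_\varepsilon s .$$
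Both claims follow, because $\|\Delta y\|^2=N\|\Delta\bar y\|^2$.

(iii) The left side equals $\|\Delta z\|^2-2\alpha s-2\lambda_nb+\|\alpha\Delta r+\lambda_n\Delta B\|^2$. By (i), the last term is at most
$$(1+\lambda_n^{1/2})\alpha^2s/\mu+2(1+\lambda_n^{-1/2})\lambda_n^2b .$$
Now use $\lambda_n\to0$. □

The envelope of [19] is, up to scaling,
$$\Phi(z)=\gamma F(y)+\gamma G(x)+\langle a,r\rangle-\tfrac12\|r\|^2 .$$

**Lemma 2.3.** *For all $z,z'$,*
$$\Phi(z')-\Phi(z)\ge\langle r,\Delta y\rangle-\langle r',\Delta w+\Delta p\rangle.\tag{2.5}$$
*In particular, $|\Phi(z)-\Phi(v)|\le C\|Rz\|\,\|z-v\|$ for $v\in Z$.*

*Proof.* Add the four relations
$$\begin{aligned}
\gamma F(y')-\gamma F(y)&\ge\langle p,\Delta y\rangle,\\
\gamma G(x')-\gamma G(x)&\ge\langle a,\Delta y-\Delta r\rangle,\\
\langle a',r'\rangle-\langle a,r\rangle&=\langle a,\Delta r\rangle+\langle\Delta a,r'\rangle,\\
\tfrac12\|r\|^2-\tfrac12\|r'\|^2&\ge-\langle r',\Delta r\rangle .
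\end{aligned}$$
Since $p+a=r-w$ and $w\perp\Delta y$, the sum is (2.5). For the last claim, apply (2.5) to the pairs $(z,v)$ and $(v,z)$. □

**Lemma 2.4.** *For each $v\in Z$ there is $C$ such that*
$$\|z-v\|\le C\Big(1+s(v,z)+\sqrt{b(v,z)}\Big)\qquad\forall z\in H^N.\tag{2.6}$$
*Problem (2.2) has a solution, and all its solutions have the same mean and the same anchored blocks.*

*Proof.* Let $J$ be the set of unanchored $i$ for which $g_i$ is continuous at $\hat x$. Let $e\in H^N$ be supported on $J$ with $\|e\|\le\delta$, and put $u=(\hat x,\dots,\hat x)+e$. For a small fixed $\delta>0$ we have $\gamma(F+G)(u)\le C$. With $y,w,p,x,r,a$ associated with $z$, the subgradient inequalities give
$$C\ge\gamma F(y)+\langle p,u-y\rangle+\gamma G(x)+\langle a,u-x\rangle\ge\Phi(z)+\langle r,u-y\rangle-\langle w,e\rangle .$$
For the pair $(v,z)$, (2.5) gives $\Phi(z)\ge\Phi(v)-\langle r,\Delta w+\Delta p\rangle$. Since $u-y=u-Pv-\Delta y$, we obtain
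$$-\langle w,e\rangle\le C+s+\langle r,\Delta p\rangle+C\|r\|\le C(1+s).$$
Hence $\|w_i\|\le C(1+s)$ for $i\in J$. Inequality (2.4) controls $\Delta y$ and the anchored blocks. At most one block remains, and $\sum_i\Delta w_i=0$. This proves (2.6).

On $Z$ we have $s=0$, so (2.6) and Lemma 2.1 give a solution of (2.2). Any two solutions satisfy $s=b=0$, and (2.4) applies. □

From now on, $z^*$ is a solution of (2.2) and $x^*$ is its mean. Thus $x^*$ solves (1.1).

## 3. The Algorithm and Its Convergence Analysis

### 3.1. The partially anchored algorithm

Let $\{z_n\}$ be generated by (1.3) from any $z_0$. Put $s_n^*=s(z^*,z_n)$ and $b_n^*=b(z^*,z_n)$. Constants may now depend on $z_0$, but not on $n$.

**Lemma 3.1.** *The sequence $\{z_n\}$ is bounded, and $\liminf\|\bar y_n-x^*\|=0$. Moreover, $z_n\to z^*$ under the following condition:*

**(W)** *Every sequence $\{v_k\}$ with $s(z^*,v_k)+b(z^*,v_k)\to0$ converges strongly to $z^*$.*

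*Proof.* For $v\in Z$ we have $z_{n+1}-v=(M_nz_n-M_nv)-\lambda_nBv$. By Lemma 2.2(iii) with $\varepsilon=1/2$, for large $n$,
$$\|z_{n+1}-v\|\le\|z_n-v\|+\lambda_n\|Bv\|,\tag{3.1}$$
$$\|z_{n+1}-v\|^2\le\|z_n-v\|^2-\kappa s(v,z_n)-\lambda_nb(v,z_n)-2\lambda_n\langle Bv,z_{n+1}-v\rangle.\tag{3.2}$$
Take $v=z^*$. By (3.1) and (2.6), the last term is at most $C\lambda_n(1+s_n^*+\sqrt{b_n^*})$. So, for large $n$,
$$\|z_{n+1}-z^*\|^2\le\|z_n-z^*\|^2-\tfrac12\lambda_n(s_n^*+b_n^*-C).$$
By (2.6), the distance to $z^*$ can increase only when $z_n$ lies in a fixed ball. Together with (3.1), this proves boundedness.

Next, for each $\eta>0$ and all large $n$,
$$\|z_{n+1}-z^*\|^2\le\|z_n-z^*\|^2-\lambda_n(s_n^*+b_n^*-\eta).\tag{3.3}$$
Otherwise, by (3.2), there is a subsequence along which
$$(\kappa/\lambda_n-1)s_n^*+2\langle Bz^*,z_{n+1}-z^*\rangle<-\eta .$$
Along it $s_n^*\to0$, so $Rz_n\to0$ and $z_{n+1}-z_n\to0$. A weak cluster point then lies in $Z$ and violates (2.2).

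Since $\sum\lambda_n=\infty$, (3.3) gives $\liminf(s_n^*+b_n^*)=0$. By (2.4), $\liminf\|\bar y_n-x^*\|=0$.

Assume (W), and let $\delta>0$. There is $\eta>0$ such that $s_n^*+b_n^*\ge2\eta$ whenever $\|z_n-z^*\|\ge\delta$. By (3.3), the sequence enters the $\delta$-ball around $z^*$ infinitely often, and for large $n$ its distance to $z^*$ decreases outside that ball. Now (3.1) gives $\limsup\|z_n-z^*\|\le\delta$. □

**Theorem 3.2.** *Assume (A1) and (A2). If $m\ge N-1$, then $z_n\to z^*$.*

*Proof.* Since $\sum_i\Delta w_i=0$, (2.4) gives $\|\Delta z\|^2\le C(s+b)$. Hence (W) holds. □

With fewer anchors, (W) can fail, and we first estimate the speed of the iterates.

**Theorem 3.3.** *Assume (A1)–(A3), $m\ge1$, and*
$$\nu:=\limsup_{n\to\infty}\Big|\frac1{\lambda_{n+1}}-\frac1{\lambda_n}\Big|<\frac\sigma2 .$$
*Then $\|z_{n+1}-z_n\|=O(\lambda_n)$ and*
$$\|Rz_n\|=\Big(\sum_i\|x_{i,n}-\bar y_n\|^2\Big)^{1/2}=O(\lambda_n).$$
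*Moreover, $\sum_i[f_i(\bar y_n)+g_i(x_{i,n})]$ differs from the optimal value by $O(\lambda_n)$.*

*Proof.* The hypothesis gives
$$|\lambda_n/\lambda_{n+1}-1|\le(\nu+o(1))\lambda_n,\qquad \tau_n:=|\lambda_{n+1}-\lambda_n|\le(\nu+o(1))\lambda_n^2.\tag{3.4}$$
Put $r_n=Rz_n$, $s_n=s(z_n,z_{n+1})$, $b_n=b(z_n,z_{n+1})$, $\Phi_n=\Phi(z_n)-\Phi(z^*)$, and
$$d_n=z_{n+1}-z_n=-\alpha r_n-\lambda_nBz_n.\tag{3.5}$$
The orbit is bounded and $R$ is Lipschitz. Hence Lemma 2.3 gives
$$\|r_n\|+|\Phi_n|+|\Phi_{n+1}|\le C(\|d_n\|+\lambda_n).\tag{3.6}$$

We need two inequalities. First, $d_{n+1}=M_nz_{n+1}-M_nz_n-(\lambda_{n+1}-\lambda_n)Bz_{n+1}$. So for each $\varepsilon\in(0,1)$ and large $n$,
$$\|d_{n+1}\|^2\le\|d_n\|^2-\kappa s_n-2(1-\varepsilon)\lambda_nb_n+C\tau_n(\|d_n\|+\tau_n).\tag{3.7}$$
Second, put $U=2P-I$ and apply (2.5) to $(z_n,z_{n+1})$. By Lemma 2.2(i) and (3.6),
$$\begin{aligned}
\Phi_{n+1}-\Phi_n&\ge\langle r_n,Ud_n\rangle-\langle r_n,\Delta p\rangle-\langle\Delta r,\Delta w+\Delta p\rangle\\
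&\ge\langle r_n,Ud_n\rangle-C\sqrt{s_n}\,(\|d_n\|+\lambda_n).
\end{aligned}$$
Insert (3.5) and use $\langle d_n,Ud_n\rangle=2\|Pd_n\|^2-\|d_n\|^2$. This gives
$$\|d_n\|^2\le2\|Pd_n\|^2+\alpha(\Phi_{n+1}-\Phi_n)+\lambda_n\langle Bz_n,Ud_n\rangle+C\sqrt{s_n}\,(\|d_n\|+\lambda_n).\tag{3.8}$$

Choose $\varepsilon$ and $\sigma'$ with $2\nu<\sigma'<\sigma'':=(1-\varepsilon)^3\sigma$. By Young's inequality, the last two terms of (3.8) total at most $\varepsilon\|d_n\|^2+C(s_n+\lambda_n^2)$. Multiply (3.8) by $(1-\varepsilon)^2\sigma$ and use (2.3). With $\beta=(1-\varepsilon)^2\sigma\alpha$, we get
$$\sigma''\|d_n\|^2\le2(1-\varepsilon)b_n+\beta(\Phi_{n+1}-\Phi_n)+C(s_n+\lambda_n^2).\tag{3.9}$$

Define $E_n=\|d_n\|^2-\beta\lambda_n\Phi_n$, and add $\lambda_n$ times (3.9) to (3.7). For large $n$, the term $C\lambda_ns_n$ is absorbed by $\kappa s_n$. Using (3.4) and (3.6), we obtain
$$E_{n+1}-(1-\sigma'\lambda_n)E_n\le-(\sigma''-\sigma')\lambda_n\|d_n\|^2+C\lambda_n^2(\|d_n\|+\lambda_n)\le C\lambda_n^3 .$$
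Let $Q_n=\max\{E_n,0\}/\lambda_n^2$ and $0<\delta<\sigma'-2\nu$. By (3.4),
$$Q_{n+1}\le(1-\delta\lambda_n)Q_n+C\lambda_n$$
for large $n$, so $\{Q_n\}$ is bounded. By (3.6), $\|d_n\|^2\le C\lambda_n(\|d_n\|+\lambda_n)$. Hence $\|d_n\|$, $\|r_n\|$ and $\Phi_n$ are $O(\lambda_n)$. The last claim follows from the definition of $\Phi$, since $a$ is bounded along the orbit and $\Phi(z^*)/\gamma$ is the optimal value. □

In particular, if $m$ of the maps $h_i$ are constant, then $\sigma\ge m/N$. So $\lambda_n=c/(n+1)$ with $c>2N/m$ gives $\|Rz_n\|=O(1/n)$.

**Theorem 3.4.** *Assume (A1)–(A3), $m\ge1$, and (1.2). Then $\|z_{n+1}-z_n\|=o(\lambda_n)$, and the following limits hold in norm:*
$$\bar y_n\to x^*,\qquad x_{i,n}\to x^*\quad(1\le i\le N),\qquad z_{i,n}\to z_i^*\quad(i\in\mathcal A).$$

*Proof.* We keep the preceding notation, now with $\nu=0$. Put
$$V_n=\frac{\|d_n\|^2}{\lambda_n^2},\qquad D_n=\frac{s_n+b_n}{\lambda_n^2},\qquad\Theta_n=\frac{\alpha\Phi_n}{\lambda_n}+\langle Bz_n,Uz_n\rangle .$$
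By the preceding proof, $V_n$ and $\Theta_n$ are bounded. Dividing (3.7), with $\varepsilon=1/2$, by $\lambda_n^2$ and using (3.4) gives
$$V_{n+1}\le V_n-\lambda_nD_n+o(\lambda_n).\tag{3.10}$$
By Lemma 2.2(i),
$$\langle Bz_n,Ud_n\rangle\le\langle Bz_{n+1},Uz_{n+1}\rangle-\langle Bz_n,Uz_n\rangle+C\sqrt{b_n}.$$
Also $\|Pd_n\|^2\le C\lambda_n^2D_n$ by (2.4). Dividing (3.8) by $\lambda_n$ and using (1.2) therefore gives
$$\lambda_nV_n\le\Theta_{n+1}-\Theta_n+C\lambda_n\big(D_n+\sqrt{D_n}\big)+o(\lambda_n).\tag{3.11}$$

Fix $\Lambda\ge1$. For large $n$, choose $k=k(n)\to\infty$ with $\Lambda\le\sum_{j=k}^{n-1}\lambda_j\le\Lambda+1$. By (3.10),
$$\sum_{j=k}^{n-1}\lambda_jD_j\le C+o(1),\qquad V_n\le\min_{k\le j<n}V_j+o(1).$$
Summing (3.11) over the same indices and applying the Cauchy–Schwarz inequality, we find
$$\Lambda\limsup_{n\to\infty}V_n\le C\big(1+\sqrt{\Lambda+1}\big),$$
with $C$ independent of $\Lambda$. Letting $\Lambda\to\infty$ gives $V_n\to0$.

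Finally, take the inner product of (3.5) with $(z_n-z^*)/\lambda_n$:
$$\frac\alpha{\lambda_n}s_n^*+b_n^*=-\langle Bz^*,z_n-z^*\rangle+o(1).$$
Since $Rz_n\to0$, all weak cluster points of $\{z_n\}$ lie in $Z$. By (2.2), the right side has nonpositive upper limit. Thus $s_n^*+b_n^*\to0$, and (2.4) completes the proof. □

### 3.2. Inertia and perturbations

**Corollary 3.5.** *Suppose that $\|\tilde z_{n+1}-M_n\tilde z_n\|\le\epsilon_n(1+\|\tilde z_n\|)$ with $\sum\epsilon_n<\infty$. Under the hypotheses of Theorem 3.2 or Theorem 3.4, the means of $\tilde z_n$ converge strongly to $x^*$.*

*Proof.* For large $n$, the map $M_n$ is nonexpansive. Comparison with a bounded exact orbit gives
$$\|\tilde z_{n+1}-z_{n+1}\|\le(1+\epsilon_n)\|\tilde z_n-z_n\|+C\epsilon_n,$$
so $\{\tilde z_n\}$ is bounded. The exact orbit started from $\tilde z_k$ at a large time $k$ stays within $C\sum_{j\ge k}\epsilon_j$ of $\{\tilde z_n\}$, and its means converge to $x^*$. Let $k\to\infty$. □

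This covers the inertial terms, summable errors and summable gradient-scaling errors of [11], with their condition $\sum\xi_n\|\tilde z_n-\tilde z_{n-1}\|<\infty$ on the inertial parameters $\xi_n$. By the resolvent identity, it also covers variable parameters with $\sum(|\gamma_n-\gamma|+|\alpha_n-\alpha|)<\infty$.

## 4. Sharpness of the Conditions on the Weights

In this section $1\le m\le N-2$, $f_i=0$, $L=0$, and $\alpha\in(0,2)$ is arbitrary. After rescaling the $g_i$, we may take $\gamma=1$. We label the blocks so that $1\in\mathcal A$ and $2,3\notin\mathcal A$. The anchors are constant maps, and $h_i=I$ for $i\notin\mathcal A$.

Each $g_i$ will be the support function of a closed convex symmetric set $K_i$. By Moreau's decomposition, (2.1) becomes
$$a_i=P_{K_i}(\bar y-w_i),\qquad r_i=w_i+a_i,\qquad\sum_ir_i=\sum_ia_i.\tag{4.1}$$
In particular, $0\in Z$. If the $K_i$ are bounded, the $g_i$ are continuous seminorms and (A3) holds.

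**Theorem 4.1.** *Let $1\le m\le N-2$, and let the weights satisfy (A1) and*
$$\liminf_{n\to\infty}\sum_{j=n}^{2n}\lambda_j<\infty.\tag{4.2}$$
*There are $m$ constant anchors and continuous seminorms $g_i$ on $\ell^2$, whose sum has a unique minimizer, such that the sequence $\{\bar y_n\}$ generated from $z_0=0$ does not converge strongly.*

*Proof.* Take an orthonormal basis $e_0,e_1,e_1',e_2,e_2',\dots$. For angles $\theta_k\in[0,1]$, put
$$\pi_k=2^{-k}e_0+\cos\theta_k\,e_k+\sin\theta_k\,e_k'\qquad(k\ge1),$$
$$K_1=[-1,1]e_0,\qquad K_2=\Big\{\sum_kt_k\pi_k:\ \sum_k|t_k|\le1\Big\}.$$
Let $K_3$ be the closed unit ball of $\overline{\operatorname{span}}\{e_k:k\ge1\}$, and let $K_i=\{0\}$ for $i\ge4$. These sets are weakly compact and convex. Take $h_1\equiv e_0$, and $h_i\equiv0$ for the other anchored blocks.

The anchor will draw the multiplier $a_2$ to a vertex $\pi_k$. A small angle $\theta_k$ will then convert this multiplier into a primal displacement.

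Changing every angle by at most $\epsilon$ replaces $K_2$ by $\Omega K_2$, where $\Omega$ is orthogonal and $\|\Omega-I\|\le\epsilon$. Since $P_{\Omega K_2}=\Omega P_{K_2}\Omega^{-1}$ and $0\in K_2$, the modified maps satisfy
$$\|\tilde a_2(z)-a_2(z)\|\le2\epsilon\|z\|,\qquad\|\tilde M_jz-M_jz\|\le4\epsilon\|z\|.\tag{4.3}$$
Uniformly in the angles, the maps $M_j$ are Lipschitz, and they are nonexpansive beyond a fixed index.

*Step 1. Suppose that $\theta_j>0$ for $j<k$ and $\theta_j=0$ for $j\ge k$. Then*
$$z_n\to q:=(2^{-k}e_0,\,-\pi_k,\,e_k,\,0,\dots,0).$$

The point $q$ has mean zero and $-q_i\in K_i$, so $q\in Z$ by (4.1). Let $z\in Z$, and write $a_2=\sum t_j\pi_j$. The $e_j'$-coordinates of $\sum a_i=0$ give $t_j=0$ for $j<k$. Since $\bar y$ is a minimizer, $g_1(\bar y)=|\langle e_0,\bar y\rangle|=0$. Hence
$$\langle e_0,z_1\rangle=-\langle e_0,a_1\rangle=\sum_j2^{-j}t_j\le2^{-k}.\tag{4.4}$$
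As $Bq=((2^{-k}-1)e_0,0,\dots,0)$, the point $q$ solves (2.2).

We check (W) with $z^*=q$. Along a sequence with $s+b\to0$, Lemma 2.2 gives $r\to0$, $\bar y\to0$ and $a_1\to-2^{-k}e_0$. Since $\sum a_i\to0$, we have $t_j\to0$ for $j<k$, and $\sum_{j\ge k}2^{-j}t_j\to2^{-k}$. The last sum is at most $2^{-k-1}(1+t_k)$, so $t_k\to1$. Thus $a_2\to\pi_k$, $a_3\to-e_k$ and $w=r-a\to q$. Lemma 3.1 now applies.

*Step 2. A small positive angle $\theta_k$ produces a displacement of fixed size.*

Fix $\Lambda$ such that $\sum_{j=n}^{2n}\lambda_j\le\Lambda$ for infinitely many $n$, and let $n\to\infty$ through these indices. In the problem of Step 1, replace $\theta_k=0$ by $\theta_k=\delta/n$, where $\delta=1/100$. Tildes refer to the modified problem.

Since $z_j\to q$ and $\|q\|<2$, (4.3) gives, for large $n$,
$$\max_{j\le2n}\|\tilde z_j-z_j\|\le\frac{4\delta}n\sum_{j<2n}\|z_j\|+o(1)\le16\delta .$$
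Hence, for $n\le j\le2n$, we have $\|\tilde z_j-q\|\le1/4$ and $\|\tilde a_{2,j}-a_2(q)\|\le1/2$. Therefore $\langle\tilde a_{2,j},e_k\rangle\ge1/2$. By the form of $\tilde K_2$,
$$\langle\tilde a_{2,j},e_k'\rangle=\tan(\delta/n)\,\langle\tilde a_{2,j},e_k\rangle\ge\frac\delta{2n}.$$

Let $\eta_j$ be the $e_k'$-coordinate of the mean of $\tilde z_j$. The anchors and the sets $K_i$, $i\ne2$, are orthogonal to $e_k'$. Sum (1.3) over the blocks, and use (4.1) and $z_i=\bar y+r_i-a_i$. This gives
$$\eta_{j+1}-\eta_j\le-\frac{\alpha\delta}{2Nn}+\lambda_j\big(|\eta_j|+\|\tilde r_j\|\big)\qquad(n\le j<2n).$$
Consequently,
$$\frac{\alpha\delta}{2N}\le(2+\Lambda)\max_{n\le j\le2n}|\eta_j|+\sum_{j=n}^{2n-1}\lambda_j\|\tilde r_j\|.\tag{4.5}$$
Inequality (3.2) with $v=0$ bounds $\sum_{j=n}^{2n-1}\|\tilde r_j\|^2$ independently of $n$. Also $\sum_{j=n}^{2n}\lambda_j^2\le\Lambda\sup_{j\ge n}\lambda_j\to0$. So the last sum in (4.5) tends to zero. For all large $n$ in our set, some $j\in[n,2n]$ therefore satisfies
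$$|\eta_j|>c_0:=\frac{\alpha\delta}{4N(2+\Lambda)}.$$
The constant $c_0$ does not depend on $k$.

*Step 3. Choice of the angles.*

We choose $\theta_1,\theta_2,\dots$ in turn. Step 2 provides an arbitrarily small $\theta_k>0$ and an index $j_k\ge k$ such that $\|\bar y_{j_k}\|>c_0$ when all later angles are zero. By (4.3), there is $\epsilon_k>0$ such that this strict inequality persists whenever all later angles lie in $[0,\epsilon_k]$. We impose this restriction on the subsequent choices. The final problem then has $\limsup\|\bar y_n\|\ge c_0$.

In the final problem all angles are positive, so $0$ is the only minimizer. The computation in (4.4) gives $\langle e_0,z_1\rangle=0$ on $Z$, so $z^*=0$ solves (2.2). By Lemma 3.1, $\liminf\|\bar y_n\|=0$. Hence $\{\bar y_n\}$ does not converge strongly. □

**Corollary 4.2.** *Let $1\le m\le N-2$. Suppose that the weights satisfy (A1) and that $1/\lambda_{n+1}-1/\lambda_n$ has a limit in $[0,\infty]$. Then $\{\bar y_n\}$ converges strongly for every Hilbert space, every initial point and all data with $m$ anchored blocks satisfying (A1)–(A3) if and only if this limit is zero.*

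*Proof.* If the limit is zero, use Theorem 3.4. Otherwise $\lambda_n=O(1/n)$, and Theorem 4.1 applies. □

For $\lambda_n=c(n+1)^{-\tau}$ with $0<\tau\le1$, the criterion is $\tau<1$. In particular, the weights $1/(10(n+1))$ used in the experiments of [11] tolerate one unanchored block, but in general not two.

The next proof uses direct sums of pairs of lines, as in [2]. Its limit equation is the Bessel-type equation familiar from Nesterov's method [24].

**Theorem 4.3.** *Let $1\le m\le N-2$ and $\lambda_n=c/(n+1)$ with $0<c<2N/m$. There are $m$ constant anchors, continuous seminorms $g_i$ on $\ell^2$ and an initial point such that $\sup_nn\|Rz_n\|=\infty$.*

*Proof.* Take $h_i\equiv0$ for $i\in\mathcal A$, so that $\sigma=m/N$ and $B$ is the projection onto the anchored blocks. First let $H=\mathbb R^2$, with orthonormal basis $e,e'$. Put
$$K_2=\mathbb R(\cos\theta\,e+\sin\theta\,e'),\qquad K_3=\mathbb Re,\qquad K_i=\{0\}\ \text{ otherwise}.$$
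Then $R=R_\theta$ is linear and $R_\theta-R_0=O(\theta)$. The kernel of $R_0$ has the orthonormal basis
$$u=(e',\dots,e')/\sqrt N,\qquad v=(0,-e,e,0,\dots,0)/\sqrt2 .$$
We have $Bv=0$ and $\langle Bu,u\rangle=\sigma$. By (4.1), $\langle R_\theta u,u\rangle$ and $\langle R_\theta v,v\rangle$ are $O(\theta^2)$, and
$$\langle R_\theta v,u\rangle=-\langle R_\theta u,v\rangle=\frac{\sin\theta\cos\theta}{\sqrt{2N}} .$$

Start from $z_0=v$, and write $z_n=X_nu+Y_nv+\zeta_n$ with $\zeta_n\perp\ker R_0$. The estimates below are uniform in $n$ and $\theta\in(0,1]$. The linear maps $M_n$ are eventually nonexpansive, and $M_nv-v=O(\theta)$. Hence $\|z_n\|\le C$ and $\|z_n-v\|\le C\theta n$. In particular, $\lambda_nBz_n$ and $\lambda_nX_n$ are $O(\theta)$.

Since $R_0$ is linear and monotone, its range is orthogonal to its kernel. Moreover,
$$\|(I-\alpha R_0)\zeta\|^2\le\|\zeta\|^2-\alpha(2-\alpha)\|R_0\zeta\|^2 .$$
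So $I-\alpha R_0$ is a strict contraction on the finite-dimensional space $(\ker R_0)^\perp$. As $\zeta_0=0$ and $\zeta_{n+1}=(I-\alpha R_0)\zeta_n+O(\theta)$, we get $\zeta_n=O(\theta)$. With $\omega=\alpha\theta/\sqrt{2N}$, it follows that
$$X_{n+1}-X_n=-\omega Y_n-\sigma\lambda_nX_n+O(\theta^2+\theta\lambda_n),\qquad Y_{n+1}-Y_n=\omega X_n+O(\theta^2).$$

The piecewise linear interpolants in the time $t=\omega n$ are uniformly Lipschitz. Along a sequence $\theta\to0$, they converge locally uniformly to functions $X,Y$ with $Y(0)=1$, $Y'=X$ and
$$Y''+\frac{c\sigma}tY'+Y=0\qquad(t>0).$$
The nonzero function $W=t^{c\sigma/2}Y$ solves $W''+(1+O(t^{-2}))W=0$. So $(W,W')$ is asymptotic to a nonzero sinusoid and its derivative. Since $c\sigma<2$, the function $t|Y'(t)|$ is unbounded.

On the other hand, $|Y_{n+1}-Y_n|\le\alpha\|R_\theta z_n\|$. A bound on $n\|R_\theta z_n\|$ uniform in $n$ and $\theta$ would therefore bound $t|Y'(t)|$. Hence there are angles $\theta_k$ with $\sup_nn\|R_{\theta_k}z_n\|\ge4^k$.

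Take the Hilbert direct sum of these planar problems, with initial point $(2^{-k}v)_{k\ge1}$. Its orbit is bounded by some $M$, and $\sup_nn\|Rz_n\|=\infty$. Finally, intersect each $K_i$ with the ball of radius $M$. By (4.1) the orbit is unchanged, and the $g_i$ become continuous seminorms. □

**Remark 4.4.** Theorem 3.3 does not extend to maximally monotone operators. Regard complex $\ell^2$ as a real space, and let $S$ multiply the $k$th coordinate by $\mathrm i/k$. Replace $\partial g_2$ and $\partial g_3$ by the everywhere defined operator $(S+N_{\mathbb B})^{-1}$, where $N_{\mathbb B}$ is the normal cone of the unit ball. Let the other $g_i$ and the anchors be zero.

For $v_0=(1/(2k))_{k\ge1}$ and any weights, the orbit is $z_n=(0,-v_n,v_n,0,\dots,0)$ with $v_{n+1}=v_n-\alpha S(I+S)^{-1}v_n$. After $n$ steps, the coordinates $k\ge2\sqrt n$ retain at least half their modulus. Hence $\|Rz_n\|$ is at least a positive multiple of $n^{-3/4}$.

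**Remark 4.5.** For $m\le N-2$, we have not decided the rate at the endpoint $c=2N/m$. Nor have we decided strong convergence for irregular weights that satisfy neither (1.2) nor (4.2).
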